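# Query Complexity of $\ell_p$ Regression for All Exponents at Once via the Entropy of Lewis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known sampling methods for $\ell_p$ regression fix the exponent $p$ before querying any label, although the right exponent depends on the labels. We ask how many queries to an $n\times d$ problem are needed to obtain a $1+\epsilon$ approximation for every $p\in[1,2]$ at once. Up to one logarithmic factor, the answer is
$$\frac d{\epsilon^2}+\frac{d\sqrt{\log(n/d)}}{\epsilon^{3/2}}.$$
Thus the whole family costs about as much as least absolute deviation regression until $n/d$ is exponential in $1/\epsilon$, and after that a dependence on $n$ is unavoidable. We give the corresponding bounds for every interval of exponents in $[1,2]$. They are tight up to absolute constants for non-adaptive algorithms with polynomially small failure probability. Our main tool is an inequality showing that Lewis weights can move, as $p$ grows, only by losing entropy. We combine it with a control variate that extends the contraction argument behind robust uniform convergence from $p=1$ to all $p\le2$.

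## 1 Introduction

Suppose that we hold an $n\times d$ matrix $A$ with rows $a_i^\top$, and must pay for each entry that we read from a label vector $y\in\mathbb R^n$. Chen and Dereziński (2021) studied how many entries are needed to approximately minimize $L_p(\beta)=\sum_i|a_i^\top\beta-y_i|^p$. Varying $p$ between 1 and 2 trades resistance to outliers against efficiency on light-tailed noise.

Their algorithm samples rows by the $\ell_p$ Lewis weights, so it needs $p$ in advance. But a learner finds out whether there are outliers only after buying labels, and will often want to compare several exponents. This suggests the following version of their problem.

**Definition 1.1 (Simultaneous query complexity).** For an interval $I\subseteq[1,2]$, let $\mathcal M_I=\mathcal M_I(n,d,\epsilon,\delta)$ be the least $m$ with the following property. Some randomized algorithm, for every $A\in\mathbb R^{n\times d}$ and hidden $y$, reads at most $m$ labels and outputs vectors $(\tilde\beta_p)_{p\in I}$ such that, with probability $1-\delta$,
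$$L_p(\tilde\beta_p)\le(1+\epsilon)\min_\beta L_p(\beta)\qquad\text{for all }p\in I.$$
Let $\mathcal M_I^{\rm na}$ be the same quantity for non-adaptive algorithms, which choose all queries before seeing any answer.

One solution is to solve a separate problem at each point of a grid of spacing $\epsilon/\log n$. This multiplies the cost by $\epsilon^{-1}\log n$. How much of that overhead is necessary?

### 1.1 Main Results

Throughout, $c$ and $C$ denote absolute positive constants, which in particular do not depend on $p$. For $I=[p_0,p_1]$, put
$$\tau=p_0-1+\epsilon,\qquad \omega=\min\{p_1-p_0,\ \tau\},\qquad \Phi=\frac d{\epsilon\tau}\Big(1+\sqrt{\omega\log(n/d)}\Big).$$

**Theorem 1.2.** *For all $I\subseteq[1,2]$, $n\ge2d$ and $\epsilon,\delta\in(0,c)$,*
$$\mathcal M_I\le\mathcal M_I^{\rm na}\le C\,\Phi\log\frac{d\log n}{\epsilon\delta}.$$
*If also $n/d\ge(C\epsilon^{-2}\log(d/\delta))^3$, then $\mathcal M_I\ge c\,\Phi$ and $\mathcal M_I^{\rm na}\ge c\,\Phi\log(1/\delta)$.*

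For such $n$ and $\delta\le\epsilon/(d\log n)$, this gives $\mathcal M_I^{\rm na}=\Theta(\Phi\log(1/\delta))$. Three special cases are:

| Exponents $I$ | Order of $\Phi$ |
|---|---|
| $[1,2]$ | $d/\epsilon^2+d\sqrt{\log(n/d)}/\epsilon^{3/2}$ |
| $[3/2,2]$ | $d\sqrt{\log(n/d)}/\epsilon$ |
| $\{p\}$ | $d/(\epsilon(p-1+\epsilon))$ |

When $n\le de^{1/\epsilon}$, all exponents are served by $O(d\log(d/\epsilon\delta)/\epsilon^2)$ labels. This is the bound of Chen and Dereziński for $p=1$ alone. The last row shows how the known rates, $\epsilon^{-2}$ at $p=1$ and $\epsilon^{-1}$ at fixed $p>1$, join up.

The square root comes from our second result. Let $w_i(p)$ be the $\ell_p$ Lewis weight of row $i$. For each $p$, these weights sum to $d$.

**Theorem 1.3.** *For every $n\times d$ matrix of rank $d$ and all $1\le p_0\le p_1<\infty$,*
$$\sum_{i=1}^n\ \sup_{p\in[p_0,p_1]}w_i(p)\ \le\ d+\frac d2\sqrt{\log\frac{p_1}{p_0}\cdot\log\frac nd}.$$
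*This is tight up to an absolute constant for all $n\ge2d$ and $[p_0,p_1]\subseteq[1,2]$.*

### 1.2 Key Technique: The Entropy of Lewis Weights

For $d=1$, the weights $w_i(p)\propto|a_i|^p$ form a Gibbs distribution at inverse temperature $p$. For $d>1$ they have no closed form, but we show that one property of Gibbs distributions survives. With $\mu(p)=w(p)/d$ and $H$ denoting Shannon entropy,
$$\|\mu(p)-\mu(r)\|_{\rm TV}^2\le\frac14\log\frac rp\cdot\big(H(\mu(p))-H(\mu(r))\big)\qquad(p<r).\tag{1}$$
The entropy always lies between $\log d$ and $\log n$. Hence the curve $p\mapsto\mu(p)$ is short, and samples for different exponents can be made to overlap heavily.

We also need a guarantee for a single exponent that stays sharp as $p\to1$, because the most expensive exponents have $p-1\approx\epsilon$. Chen and Dereziński's *robust uniform convergence* asks an estimate $\tilde L$ to preserve the differences $L(\beta)-L(\beta^*)$. They prove it for $p=1$ by the contraction principle, which requires a Lipschitz loss. Although $|t-y_i|^p$ is not Lipschitz in $t$, the difference $|t-y_i|^p-|t|^p$ is. The subtracted term contains no labels, so its sum over all rows can be computed exactly. We therefore sample only the difference.

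The resulting objective need not be convex. Our claims concern the number of queries, not the running time.

### 1.3 Related Work

For $p=2$, $O(d/\epsilon)$ queries suffice (Chen and Price, 2019). For $p=1$, Chen and Dereziński (2021) and Parulekar et al. (2021) showed that $\tilde\Theta(d/\epsilon^2)$ are necessary and sufficient. For fixed $p\in(1,2)$ and constant $\delta$, Musco et al. (2022) proved the bounds $\Omega(d/\epsilon)$ and $O(\frac d\epsilon\log^2d\,\log\frac d\epsilon)$. We borrow their use of uniform convexity and of recentering at a constant-factor solution. Our single-exponent bound has one logarithm and is uniform in $p$. We boost confidence by known methods: the metric median of Nemirovsky and Yudin (1983) and the minimax median-of-means estimator of Lecué and Lerasle (2020).

A common sample for all exponents is known to exist under assumptions on $A$. Chen and Dereziński observe that nearly uniform Lewis weights for one exponent below 4 are nearly uniform for the others. Meyer et al. (2023) show that Chebyshev sampling suits polynomial regression for every $p$. Dai and Kosov (2026) construct linear-size subspace embeddings valid for all $p\in[1,2]$ when all leverage scores are $O(d/n)$. They remark that for general subspaces no bound in terms of $d$ and $\epsilon$ is possible. Our results cover arbitrary matrices with hidden labels and determine the dependence on $n$.

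Huang et al. (2024) sample by the maximum of the Lewis weights of several matrices, with $p$ fixed. The case $d=1$ of Theorem 1.3 is the same phenomenon as the short cooling schedules of Štefankovič et al. (2009).

## 2 Preliminaries

Logarithms are natural, and $|x|$ is the Euclidean norm. For upper bounds we assume that $A$ has no zero rows, since those only add a nonnegative constant to each loss. We also assume that $A$ has rank $d$. This is harmless because $d'\sqrt{\log(n/d')}\le d+d\sqrt{\log(n/d)}$ for $d'\le d$.

**Lewis weights.** The weights $w_i=w_i(p)$ are the unique positive solution (Lewis, 1978; Cohen and Peng, 2015) of
$$a_i^\top M_p^{-1}a_i=w_i^{2/p},\qquad M_p=\sum_iw_i^{1-2/p}a_ia_i^\top .$$
Zero rows get weight zero. The vectors $u_i(p)=w_i^{-1/p}M_p^{-1/2}a_i$ satisfy
$$|u_i(p)|=1,\qquad\sum_iw_i\,u_i(p)u_i(p)^\top=I_d.\tag{2}$$
Consequently $\sum_iw_i=d$ and $w_i\le1$. Inequality (1) and Theorem 1.3 are proved in Appendix A.

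**Standard inequalities.** We write $\|X\|_{L^q}=(\mathbf E|X|^q)^{1/q}$ for a random variable $X$.

**Fact 2.1.**

(a) *(Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.)* Let $i_1,\dots,i_b\in[n]$ be i.i.d., and let $\varsigma_1,\dots,\varsigma_b$ be independent uniform signs. Let $\phi_i$ be $\sigma_i$-Lipschitz with $\phi_i(0)=0$. For bounded $T\subset\mathbb R^n$ and $q\ge1$,
$$\Big\|\sup_{h\in T}\Big|\sum_k\big(\phi_{i_k}(h_{i_k})-\mathbf E\phi_{i_k}(h_{i_k})\big)\Big|\Big\|_{L^q}\le4\Big\|\sup_{h\in T}\Big|\sum_k\varsigma_k\sigma_{i_k}h_{i_k}\Big|\Big\|_{L^q}.$$

(b) *(Rosenthal's inequality; Pinelis, 1994.)* For independent centered $X_k$ and $q\ge2$,
$$\Big\|\sum_kX_k\Big\|_{L^q}\le C\sqrt q\Big(\sum_k\mathbf EX_k^2\Big)^{1/2}+Cq\Big(\sum_k\mathbf E|X_k|^q\Big)^{1/q}.$$

(c) *(Ball et al., 1994.)* In any $L^p$ space with $1\le p\le2$, we have $\|u+v\|^2+(p-1)\|u-v\|^2\le2\|u\|^2+2\|v\|^2$.

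(d) *(Tropp, 2012.)* If $x_1,\dots,x_b$ are i.i.d. with $\mathbf Exx^\top=I_d$ and $|x|^2\le d$, then $\frac1b\sum_kx_kx_k^\top\succeq\frac12I_d$ with probability at least $1-de^{-b/(8d)}$.

## 3 Near-optimal Sampling for All Exponents

This section derives the upper bound in Theorem 1.2 from Theorem 1.3 and the following result, which is proved in Section 4.

**Theorem 3.1.** *Let $p\in[1,2]$ and $\epsilon,\delta\in(0,1/2)$. Given $A$ and the labels of*
$$m=\Big\lceil\frac{Cd\log(d/\delta)}{\epsilon(p-1+\epsilon)}\Big\rceil$$
*independent rows drawn from $\mu(p)$, one can find a $(1+\epsilon)$-approximate minimizer of $L_p$ with probability $1-\delta$.*

**The sampling scheme.** Let $P=I\cap\{p_0+k\epsilon/\log n:k=0,1,\dots\}$. For $p\in P$, let $m_p$ be the sample size in Theorem 3.1 for failure probability $\delta/(4|P|)$, and put $\lambda_i(p)=2m_p\mu_i(p)$. Give each row an independent unit-rate Poisson counting process $\Pi_i$. Query row $i$ if
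$$\Pi_i\big(\max_{p\in P}\lambda_i(p)\big)>0.$$
The sample for exponent $p$ consists of $\Pi_i(\lambda_i(p))$ copies of each row $i$, in uniformly random order. It contains only queried rows.

### 3.1 Proof of the Upper Bound in Theorem 1.2

We start with the number of queries. For $j\ge0$, let $I_j=\{p\in I:2^j\tau\le p-1+\epsilon<2^{j+1}\tau\}$. The length of $I_j$ is at most $2^j\omega$, and so is the logarithm of the ratio of its endpoints. By Theorem 1.3,
$$\sum_i\max_{p\in P}\frac{w_i(p)}{p-1+\epsilon}\le\sum_{j\ge0}\frac d{2^j\tau}\Big(1+\sqrt{2^j\omega\log(n/d)}\Big)\le4\epsilon\Phi .$$
The number of queries is therefore a sum of independent indicators with mean $O(\Phi\log(d|P|/\delta))$. By a Chernoff bound, it is of this order with probability $1-\delta/2$. Otherwise we abort before querying. Note that $|P|\le1+\epsilon^{-1}\log n$.

Now fix $p\in P$. Its sample has $\mathsf{Poisson}(2m_p)$ rows, hence at least $m_p$ except with probability $e^{-m_p/4}\le\delta/(4|P|)$. Given their number, the rows are i.i.d. from $\mu(p)$. Theorem 3.1 and a union bound give $(1+\epsilon)$-approximate solutions for all $p\in P$ with probability $1-\delta/2$.

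For any other $p\in I$, output $\tilde\beta_r$, where $r$ is the largest grid point below $p$. Every $v\in\mathbb R^n$ satisfies $\|v\|_p\le\|v\|_r\le n^{1/r-1/p}\|v\|_p\le e^\epsilon\|v\|_p$. Therefore
$$\|A\tilde\beta_r-y\|_p\le(1+\epsilon)e^\epsilon\min_\beta\|A\beta-y\|_p .$$
The loss is within a factor $e^{4\epsilon}$ of optimal, and rescaling $\epsilon$ finishes the proof. ∎

## 4 Uniform Analysis for $\ell_p$ Regression

Here we prove Theorem 3.1. Fix $p$ and set
$$\eta=p-1,\qquad\Lambda=2+\log(d/\delta),\qquad q=\min\{p/\eta,\ \Lambda\}\ge2,$$
where $p/0=\infty$. In this section and Appendix B, $\mathbb E$ is the average over a row drawn from $\mu=\mu(p)$, and $\|h\|_s=(\mathbb E|h|^s)^{1/s}$. We write $\hat{\mathbb E}$ for the average over a batch of $b$ independent rows.

Put $x_i=\sqrt d\,u_i(p)$ and $Y_i=y_i/\mu_i^{1/p}$. Identify $\beta$ with the function $f_i=a_i^\top\beta/\mu_i^{1/p}$. These functions form the space $\mathcal F=\{i\mapsto\langle x_i,\theta\rangle:\theta\in\mathbb R^d\}$, and
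$$L(f):=L_p(\beta)=\|f-Y\|_p^p,\qquad\mathbb E\,xx^\top=I_d,\qquad|x_i|^2=d.$$
Every $h\in\mathcal F$ has $\|h\|_\infty^2\le d\|h\|_2^2\le d\|h\|_\infty\|h\|_1$. Hence
$$\|h\|_\infty\le d\|h\|_1\le d\|h\|_p.\tag{3}$$

Let $f^*$ minimize $L$. Our procedures commute with rescaling $Y$, so we assume $L(f^*)=1$ and treat $L(f^*)=0$ at the end. For an estimate $\tilde L$, define
$$D(f)=L(f)-L(f^*),\qquad\operatorname{err}(f)=\tilde L(f)-\tilde L(f^*)-D(f),\qquad Z(R)=\sup_{\|f-f^*\|_p\le R}|\operatorname{err}(f)|.$$

We use three lemmas, proved in Appendix B. The first is a contraction bound in which the Lipschitz constant may vary from row to row.

**Lemma 4.1.** *Let $b\ge qd$, and let $\phi_i$ be $\sigma_i$-Lipschitz with $\phi_i(0)=0$. Then*
$$\Big\|\sup_{h\in\mathcal F,\ \|h\|_p\le R}\big|(\hat{\mathbb E}-\mathbb E)\phi_i(h_i)\big|\Big\|_{L^q}\le C\sqrt{qd/b}\;R\,\|\sigma\|_q.$$

**Lemma 4.2.** *Let $R=\|f-f^*\|_p$. Then $D(f)\ge\eta R^2/8$ if $R\le4$, and $D(f)\ge R^p/3$ if $R\ge4$.*

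The third lemma turns moment bounds into a localized form of robust uniform convergence.

**Lemma 4.3.** *Let $R_{\max}=\infty$ if $q=p/\eta$, and $R_{\max}=4$ otherwise. Suppose that $\|Z(R)\|_{L^q}\le\kappa\sqrt{\epsilon(\eta+\epsilon)}\,R$ for all $R\le R_{\max}$. Then, with probability at least $1-(256\kappa)^q$,*
$$|\operatorname{err}(f)|\le\tfrac12\big(D(f)+\epsilon\big)\qquad\text{whenever }\|f-f^*\|_p\le R_{\max}.\tag{4}$$

### 4.1 Proof of Theorem 3.1

Fix $\kappa=e^{-10}$, so that $256\kappa\le e^{-4}$.

**Case 1: $p/\eta>\Lambda$.** Here $q=\Lambda$ and $\eta<2/\Lambda$. We use all $m$ rows as one batch and minimize $\tilde L(f)=\hat{\mathbb E}|f-Y|^p$.

Let $\xi=Y-f^*$. Define $\phi_i(t)=|t-\xi_i|^p-|\xi_i|^p$ on $[-4d,4d]$, and extend it continuously by constants. By (3), $\operatorname{err}(f^*+h)=(\hat{\mathbb E}-\mathbb E)\phi_i(h_i)$ whenever $\|h\|_p\le4$. We can take $\sigma_i=2(|\xi_i|+4d)^\eta$. Since $\eta q\le p$, Jensen's inequality gives $\|\sigma\|_q\le2(1+4d)^\eta\le2e^2$.

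By Lemmas 4.1 and 4.3, property (4) holds with probability $1-e^{-4\Lambda}\ge1-\delta$. On the ball $\|f-f^*\|_p\le4$, it gives
$$\tilde L(f)-\tilde L(f^*)\ge\tfrac12(D(f)-\epsilon).\tag{5}$$
By Lemma 4.2, the right side is positive on the boundary. Since $\tilde L$ is convex, its minimizers lie inside the ball, and they satisfy $D\le\epsilon$ by (5).

**Case 2: $q=p/\eta\le\Lambda$.** For a center $g\in\mathcal F$, define the unbiased estimate
$$\tilde L_g(f)=\|f-g\|_p^p+\hat{\mathbb E}\big[\,|f-Y|^p-|f-g|^p\,\big].$$
Its first term requires no labels.

Let $\psi_i(t)=|t-Y_i|^p-|t-g_i|^p$. For all real $s,t$ we have $\big|\operatorname{sign}(s)|s|^\eta-\operatorname{sign}(t)|t|^\eta\big|\le2|s-t|^\eta$. Hence
$$|\psi_i'|\le\sigma_i:=4|Y_i-g_i|^\eta,\qquad\|\sigma\|_q=4L(g)^{1/q}.$$
Since $p>1$, it follows that $\tilde L_g$ is coercive and attains its minimum. Applying Lemma 4.1 to $\phi_i(t)=\psi_i(f_i^*+t)-\psi_i(f_i^*)$, we get
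$$\|Z(R)\|_{L^q}\le C\sqrt{qd/b}\;R\,L(g)^{1/q}\qquad\text{for all }R>0.\tag{6}$$
So we need a center with $L(g)=O(1)$. Appendix B finds one by repeatedly replacing $g$ with the minimizer of $\tilde L_g$.

**Claim 4.4.** *In Case 2, $O(d\Lambda)$ samples suffice to find $g$ with $L(g)\le169$, with probability $1-3\delta$.*

Fix such a $g$, and let $J$ be the least odd integer with $J\ge\Lambda/q$. Draw $J$ fresh batches of size $\lceil Cqd/(\epsilon(\eta+\epsilon))\rceil$, and form $\tilde L_g^1,\dots,\tilde L_g^J$. Since $q\le\Lambda$, this uses $O(d\Lambda/(\epsilon(\eta+\epsilon)))$ samples. Output a minimizer of
$$\Psi(f)=\sup_{f'\in\mathcal F}\ \operatorname*{median}_{j\le J}\big(\tilde L_g^j(f)-\tilde L_g^j(f')\big).$$

By (6) and Lemma 4.3, each batch satisfies (4) on all of $\mathcal F$ with probability $1-e^{-4q}$. A strict majority of the batches do so, except with probability $2^Je^{-2qJ}\le\delta$. In that event, for every $f$,
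$$\operatorname*{median}_j\big(\tilde L_g^j(f)-\tilde L_g^j(f^*)\big)\ge\tfrac12(D(f)-\epsilon).$$
It follows that $\Psi(f)\ge(D(f)-\epsilon)/2$ and, by changing signs, that $\Psi(f^*)\le\epsilon/2$. Thus $\Psi$ is coercive as well as lower semicontinuous. A minimizer exists and has $D\le2\epsilon$.

**Zero optimal loss.** If $L(f^*)=0$, then $Y=f^*$. By Fact 2.1(d), $O(d\Lambda)$ sampled rows span $\mathbb R^d$ with probability $1-\delta$. Case 1 then returns $f^*$. In Case 2, the least squares fit that begins the proof of Claim 4.4 equals $f^*$. Since $\tilde L_{f^*}=L$, every later step also returns $f^*$.

Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

## 5 Lower Bound for Simultaneous Regression

The lower bound of Chen and Dereziński hides one biased coin on each coordinate axis. We hide $K$ coins on each axis, in rows of different lengths, so that different exponents reveal different coins.

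**Lemma 5.1.** *Let $[p_0,p_0+\omega]\subseteq[1,2]$ and $\nu\ge2$, and put $K=\max\{1,\lfloor\sqrt{\omega\log\nu}/8\rfloor\}$. There are exponents $r_1,\dots,r_K\in[p_0,p_0+\omega]$, lengths $\alpha_j>0$, and integers $N_j\ge\sqrt\nu$ with $\sum_{j\le K}N_j\le\nu$, such that*
$$N_t\alpha_t^{r_t}\ge0.9\sum_{j=1}^KN_j\alpha_j^{r_t}\qquad\text{for every }t\in[K].\tag{7}$$

*Proof.* If $K=1$, take $r_1=p_0$, $\alpha_1=1$ and $N_1=\lfloor\nu\rfloor$. Otherwise $\log\nu\ge256$, and we set
$$r_t=p_0+t\omega/K,\qquad\alpha_j=e^{8jK/\omega},\qquad\bar N_j=\tfrac\nu2\,\alpha_j^{-p_0}e^{-4j^2},\qquad N_j=\lceil\bar N_j\rceil.$$
Then $\bar N_j\ge\frac\nu2e^{-20K^2/\omega}\ge\nu^{2/3}/2\ge\sqrt\nu$. Hence $N_j\le2\bar N_j$ and $\sum_jN_j\le\nu$. Finally,
$$\bar N_j\alpha_j^{r_t}=\tfrac\nu2\,e^{4t^2}e^{-4(j-t)^2}.$$
So the terms with $j\ne t$ sum to at most $4\sum_{i\ge1}e^{-4i^2}<1/9$ times the term with $j=t$. ∎

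**The hard instance.** Take $\nu=n/d$. For $k\in[d]$ and $j\in[K]$, *group* $(k,j)$ consists of $N_j$ rows equal to $\alpha_je_k^\top$. Pad to $n$ rows with zero rows and zero labels.

Let $\gamma=12\sqrt{\epsilon\tau}$, so that $\epsilon\le\gamma\le1/2$ for small $\epsilon$. Given $s\in\{-1,0,1\}^{d\times K}$, each row of group $(k,j)$ receives the label $\alpha_j\zeta$, where the $\zeta\in\{\pm1\}$ are independent with mean $\gamma s_{kj}$.

Call the labels *typical* if, in every group, the average of $\zeta$ is within $\gamma/10$ of its mean. By Hoeffding's inequality, this fails with probability at most $2dKe^{-\sqrt\nu\epsilon^2/200}$. That is at most $\delta$, because the assumption on $n$ gives $\sqrt\nu\,\epsilon^2\ge C\nu^{1/6}\log(d/\delta)$.

**Claim 5.2.** *Suppose that the labels are typical and $s_{kt}\ne0$. Let $p=r_t$ and $W=\sum_jN_j\alpha_j^p$. Write the contribution of axis $k$ to $L_p(\beta)$ as $W\,Q_k(\beta_k)$. Then $\min Q_k\le1-4\epsilon$, while $Q_k(z)\ge1$ whenever $zs_{kt}\le0$.*

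*Proof.* We have $Q_k(z)=\frac{1+u}2|1-z|^p+\frac{1-u}2|1+z|^p$, where $u$ is the average of the $\zeta$ on axis $k$, weighted by $\alpha_j^p$. By (7),
$$us_{kt}\ge0.9\cdot0.9\gamma-0.1\cdot1.1\gamma\ge\gamma/2.$$
Convexity gives $Q_k(z)\ge1-puz$, which proves the second assertion.

For $|z|\le1$, Bernoulli's inequality gives $(1+z)^p\le(1+z)(1+(p-1)z)$. Therefore $Q_k(z)\le1-puz+(p-1)z^2$. Also $p-1\le p_0-1+\omega\le2\tau$. At $z=s_{kt}\sqrt{\epsilon/\tau}$, we obtain $Q_k(z)\le1-6\epsilon+2\epsilon$. ∎

### 5.1 Proof of the Lower Bounds in Theorem 1.2

Consider a successful algorithm that makes at most $m$ queries. Note that $dK/\gamma^2\ge c\,\Phi$.

**Adaptive algorithms.** Draw $s$ uniformly from $\{\pm1\}^{d\times K}$. Estimate $s_{kt}$ by the sign of the $k$th coordinate of $\tilde\beta_{r_t}$. For typical labels, Claim 5.2 shows that $\min L_{r_t}\le Wd$, and that each wrong sign adds at least $4\epsilon W$ to the excess loss. A $(1+\epsilon)$-approximation therefore has at most $d/4$ wrong signs.

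The error probability, averaged over $(k,t)$, is thus at most $1/4+2\delta\le0.3$. Let $H_2$ be the binary entropy. Apply Fano's inequality to each of the independent signs and use the concavity of $H_2$. Given the algorithm's random seed, the mutual information between $s$ and the answers is then at least
$$dK(\log2-H_2(0.3))\ge0.08\,dK.$$

On the other hand, given $s$ and the past, a new query to a nonzero row returns a coin of bias $\pm\gamma$. It contributes at most $\log2-H_2(\frac{1+\gamma}2)\le\gamma^2$ to the mutual information. Other queries contribute nothing. By the chain rule, $m\ge0.08\,dK/\gamma^2$.

**Non-adaptive algorithms.** Some group $(k,t)$ receives at most $m/(dK)$ queries in expectation, regardless of the labels. Set all labels off axis $k$ to zero. Put $s_{kj}=0$ for $j\ne t$, and consider the two hypotheses $s_{kt}=\pm1$.

For typical labels on axis $k$, Claim 5.2 shows that the optimum of $L_{r_t}$ is at most $(1-4\epsilon)W$, while a wrong sign gives loss at least $W$. So the algorithm identifies $s_{kt}$ with error probability at most $2\delta$ under either hypothesis.

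With probability at least $1/2$ over the seed, the group receives at most $2m/(dK)$ queries. Each contributes $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to the KL divergence between the two laws of the answers. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $4\delta\ge\frac14e^{-6\gamma^2m/(dK)}$, and
$$m\ge\frac{dK}{6\gamma^2}\log\frac1{16\delta}.\qquad∎$$

Both arguments use the success guarantee for only one exponent at a time. The lower bounds therefore also hold when a single exponent is announced after the queries have been made.

## 6 Conclusions and Future Directions

We determined, up to one logarithmic factor, how many labels it costs to postpone the choice of the exponent in $\ell_p$ regression. For non-adaptive algorithms at high confidence, the bounds match up to constants. It remains open to close the logarithmic gap for adaptive algorithms, and to attain our upper bound with a polynomial-time estimator. Theorem 1.3 also holds for $p>2$, where we have not determined the simultaneous query complexity. It further suggests a question about subspace embeddings: does every matrix have $O(d\sqrt{\log(n/d)})$ reweighted rows that preserve $\|A\beta\|_p$ up to a constant factor for all $\beta$ and all $p\in[1,2]$?

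## Appendix A: Entropy Bounds the Movement of Lewis Weights

**Lemma A.1.** *Let $1\le p<r$, $\mu=\mu(p)$ and $\pi=\mu(r)$. Then*
$$\frac1p\mathrm{KL}(\pi\|\mu)+\frac1r\mathrm{KL}(\mu\|\pi)\le\Big(\frac1p-\frac1r\Big)\big(H(\mu)-H(\pi)\big).$$

*Proof.* Write $w=w(p)$, $v=w(r)$, $u_i=u_i(r)$ and $B=M_r^{1/2}M_p^{-1}M_r^{1/2}$. By the definition of Lewis weights, $u_i^\top Bu_i=w_i^{2/p}v_i^{-2/r}$. Since $u_i$ is a unit vector, Jensen's inequality in an eigenbasis of $B$ gives $\log(u_i^\top Bu_i)\ge u_i^\top(\log B)u_i$. Multiplying by $v_i$, summing, and using (2), we get
$$\sum_iv_i\Big(\frac2p\log w_i-\frac2r\log v_i\Big)\ge\operatorname{tr}\log B=\log\det M_r-\log\det M_p.$$

Add the same inequality with the two exponents exchanged. The determinants cancel. Because $\sum_i(v_i-w_i)=0$, we may then divide all weights by $d$, which gives
$$\frac1p\sum_i(\pi_i-\mu_i)\log\mu_i+\frac1r\sum_i(\mu_i-\pi_i)\log\pi_i\ge0.$$
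The first sum equals $H(\mu)-H(\pi)-\mathrm{KL}(\pi\|\mu)$. The second equals $H(\pi)-H(\mu)-\mathrm{KL}(\mu\|\pi)$. ∎

Inequality (1) follows from Pinsker's inequality $\mathrm{KL}\ge2\|\mu-\pi\|_{\rm TV}^2$ and the bound $\frac{r-p}{r+p}\le\frac12\log\frac rp$.

**Proof of Theorem 1.3.** There are finitely many rows, so it suffices to treat finitely many exponents $r_0<\dots<r_T$ in $[p_0,p_1]$. Let $H_t=H(\mu(r_t))$. Since $\mu_i\le1/d$, we have $\log d\le H_t\le\log n$. The maximum of a sequence is at most its first term plus its positive increments. Together with (1) and Cauchy–Schwarz, this gives
$$\begin{aligned}\sum_i\max_t\mu_i(r_t)&\le1+\sum_{t=1}^T\|\mu(r_t)-\mu(r_{t-1})\|_{\rm TV}\\&\le1+\frac12\sum_{t=1}^T\sqrt{\log\frac{r_t}{r_{t-1}}\,(H_{t-1}-H_t)}\ \le\ 1+\frac12\sqrt{\log\frac{p_1}{p_0}\log\frac nd}.\end{aligned}$$

For tightness, take the matrix of Section 5, applying Lemma 5.1 with $\omega=p_1-p_0$. Substitution in the definition shows that each row of group $(k,j)$ has Lewis weight $\alpha_j^p/\sum_lN_l\alpha_l^p$. By (7), this group has total weight at least $0.9$ at $p=r_j$. The sum of the suprema is therefore at least $0.9\,dK$. Since $\omega\ge\log(p_1/p_0)$, this matches the upper bound. ∎

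## Appendix B: Additional Proofs from Section 4

### B.1 Proof of Lemma 4.1

We adapt the projection argument of Talagrand (1990). Every $h\in\mathcal F$ satisfies $h_j=\mathbb E_i[h_i\langle x_i,x_j\rangle]$. Hence, with $q'=q/(q-1)$,
$$\Big|\frac1b\sum_k\varsigma_k\sigma_{i_k}h_{i_k}\Big|=|\mathbb E_i[h_iG_i]|\le\|h\|_{q'}\|G\|_q,\qquad G_i=\frac1b\sum_k\varsigma_k\sigma_{i_k}\langle x_i,x_{i_k}\rangle.$$
If $q=p/\eta$, then $q'=p$. If $q=\Lambda$, then (3) gives $\|h\|_{q'}\le\|h\|_\infty^{1/q}\|h\|_1^{1-1/q}\le e\|h\|_p$. By Fact 2.1(a), it therefore suffices to bound $(\mathbb E_i\mathbf E|G_i|^q)^{1/q}$.

For each $i$, Fact 2.1(b) gives
$$\|G_i\|_{L^q}\le C\sqrt{q/b}\,\big(\mathbb E_j\sigma_j^2\langle x_i,x_j\rangle^2\big)^{1/2}+Cq\,b^{1/q-1}\big(\mathbb E_j\sigma_j^q|\langle x_i,x_j\rangle|^q\big)^{1/q}.$$
The kernel $\langle x_i,x_j\rangle^2/d$ has mean one in each variable. By Jensen's inequality,
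$$\mathbb E_i\big(\mathbb E_j\sigma_j^2\langle x_i,x_j\rangle^2\big)^{q/2}\le d^{q/2}\|\sigma\|_q^q.$$
Also $|\langle x_i,x_j\rangle|\le d$, so $\mathbb E_i|\langle x_i,x_j\rangle|^q\le d^{q-1}$. Taking the $q$-norm over $i$, we obtain
$$(\mathbb E_i\mathbf E|G_i|^q)^{1/q}\le C\|\sigma\|_q\Big(\sqrt{qd/b}+q^{1/q}(qd/b)^{1-1/q}\Big).$$
Since $qd/b\le1$ and $q\ge2$, the second term in parentheses is at most twice the first. ∎

### B.2 Proof of Lemma 4.2

Apply Fact 2.1(c) to $u=f-Y$ and $v=f^*-Y$. Optimality of $f^*$ gives $\|u+v\|_p\ge2$, so $\|u\|_p^2\ge1+\eta R^2/2$. If $R\le4$, then $\eta R^2/2\le8$. Using $\sqrt{1+z}\ge1+z/4$ on $[0,8]$, we get $L(f)\ge\|u\|_p\ge1+\eta R^2/8$.

If $R\ge4$, then
$$D(f)\ge(R-1)^p-1\ge(3R/4)^p-(R/4)^p\ge\tfrac12(3/4)^\eta R^p\ge R^p/3.\qquad∎$$

### B.3 Proof of Lemma 4.3

Let $\rho=\sqrt{\epsilon/(\eta+\epsilon)}\le1$ and $j_0=\lfloor\log_2\rho\rfloor$. We split according to $R=\|f-f^*\|_p$, and apply Markov's inequality to $Z(2^j)^q$.

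1. On the ball $R\le2^{j_0}$, the allowed error is at least $\epsilon/2$. The failure probability is at most $(2\kappa)^q$.
2. On a shell $2^{j-1}<R\le2^j$ with $j_0<j\le2$, Lemma 4.2 gives $D+\epsilon\ge(\eta+\epsilon)R^2/16\ge(\eta+\epsilon)4^j/64$. The failure probability is at most $(128\kappa\rho2^{-j})^q$. These terms sum to at most $2(128\kappa)^q$.
3. Shells with $j\ge3$ occur only when $\eta q=p$. There $D\ge2^{jp}/12$. Since $\epsilon(\eta+\epsilon)\le1$, the failure probability is at most $(24\kappa2^{-j\eta})^q=(24\kappa)^q2^{-jp}$. These terms sum to at most $(24\kappa)^q$.

The total is at most $4(128\kappa)^q\le(256\kappa)^q$. ∎

### B.4 Proof of Claim 4.4

**Initialization.** Let $g_0$ minimize $\hat{\mathbb E}|f-Y|^2$ on $\lceil8d\Lambda\rceil$ samples, and write $\xi=Y-f^*$. By Fact 2.1(d) and Markov's inequality, with probability $1-2\delta$ we have $\hat{\mathbb E}xx^\top\succeq I_d/2$ and $\hat{\mathbb E}|\xi|\le1/\delta$. The normal equations then give
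$$\|g_0-f^*\|_p\le\|g_0-f^*\|_2\le2\,|\hat{\mathbb E}[\xi x]|\le2\sqrt d/\delta.$$
We condition on such a $g_0$.

**Iteration.** For $t=1,\dots,T=\lceil2\Lambda/q\rceil$, let $g_t$ minimize $\tilde L_{g_{t-1}}$ on a fresh batch. Take the batch size $b=O(qd)$ large enough that the factor $C\sqrt{qd/b}$ in (6) is at most a small constant $c_1$. The total number of samples is $O(Tqd)=O(d\Lambda)$.

Put $R_t=\|g_t-f^*\|_p$ and $V_t=\max\{1,(R_t/4)^p\}$. Then $L(g_t)\le(1+R_t)^p\le25V_t$ and $\sqrt{V_0}\le d/\delta$.

Condition on the first $t-1$ rounds. Minimality of $g_t$ implies $|\operatorname{err}(g_t)|\ge D(g_t)$. If $R_t>2^j$ with $j\ge2$, Lemma 4.2 shows that $Z(2^l)\ge2^{lp}/12$ for some $l>j$. By (6) and $\eta q=p$,
$$\Pr[R_t>2^j]\le\sum_{l>j}(12c_1)^qL(g_{t-1})2^{-lp}\le25(12c_1)^qV_{t-1}2^{-jp}.$$
For $v\ge1$, round $4v^{1/p}$ down to a power of two. With $\theta=(60c_1)^q$, this gives
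$$\Pr[V_t>v]\le\theta V_{t-1}/v.$$
Consequently,
$$\mathbf E\big[\sqrt{V_t}\,\mathbf 1_{V_t>1}\big]\le\int_0^\infty\min\{1,\theta V_{t-1}/z^2\}\,dz=2\sqrt{\theta V_{t-1}},$$
and therefore
$$\mathbf E\big[\sqrt{V_t}\;\theta^{-\frac12\mathbf 1_{V_t>1}}\big]\le1+2\sqrt{V_{t-1}}\le3\sqrt{V_{t-1}}.$$

Let $N$ count the rounds with $V_t>1$. Iterating the last inequality and using $V_T\ge1$, we get $\mathbf E\,\theta^{-N/2}\le3^T\sqrt{V_0}$. For $c_1$ small enough,
$$\Pr[N\ge T/2]\le(3\theta^{1/4})^T\,d/\delta\le e^{-qT}d/\delta\le\delta.$$

**Selection.** Outside this event, more than half of $g_1,\dots,g_T$ lie within distance 4 of $f^*$. For each $g_t$, compute the least radius of a ball around it that contains more than half of the list. This requires no labels. Output an iterate $g$ with the smallest radius. That radius is at most 8, and the ball contains an iterate within distance 4 of $f^*$. Hence $\|g-f^*\|_p\le12$ and $L(g)\le13^2=169$. ∎
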